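# A Short Proof of the Martingale Characterization in Continuous-Time Risk-Sensitive Q-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a short proof of the main theorem of Xie (2025), which characterizes the optimal value function and q-function of a risk-sensitive control problem by a martingale condition. The proof applies Itô's formula twice: once along the data, to identify the q-function, and once along a competing policy, whose loss turns out to be a relative entropy. It needs no policy evaluation theorem, no policy improvement theorem, and no uniqueness theory for partial or backward stochastic differential equations. We also show that the printed statement needs a correction, because its trajectories do not visit the whole augmented state space. We prove it in both natural corrected forms: everywhere, when all initial states are allowed, and on the reachable set, when the printed initialization is kept.

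## 1 Introduction

Continuous-time q-learning trains a value function and a q-function by making one observable process a martingale. The method is justified by a characterization theorem: subject to a terminal condition and a normalization, only the optimal pair passes this test, whichever policy generated the data. Xie (2025, Theorem 4.1) states such a theorem for objectives given by an optimized certainty equivalent (OCE). The state is first augmented with the accumulated reward and the discount, as in Bäuerle and Ott (2011) and Wang et al. (2024).

The existing proof follows Jia and Zhou (2023). There, the q-function is identified by a contradiction argument with stopping times. Uniqueness for the Feynman–Kac equation then shows that the candidate is the value of its own Gibbs policy. Finally, that policy is recognized as a fixed point of policy improvement, and such fixed points are shown to be optimal through the Hamilton–Jacobi–Bellman (HJB) equation. Xie (2025) obtains the first two steps from an auxiliary result stated without proof (Theorem A.7 there) and invokes the third. Related characterizations cover jumps (Gao et al., 2024) and exponential objectives (Jia, 2024, who builds on the martingale optimality principle). Asero et al. (2026) remove smoothness assumptions by using backward SDEs. They require an uncontrolled elliptic diffusion coefficient, whereas the augmented dynamics are always degenerate.

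We replace the first step by a differentiation and the other two by a single identity. The ingredients are known. The vanishing of a finite-variation martingale is already used by Jia and Zhou (2023). Relative-entropy formulas for the distance to the optimal value appear in Zhao et al. (2023, Appendix C.2) and, in related form, in Sethi et al. (2024). Bayraktar et al. (2026) use one to verify an explicit solution. Our point is that this classical verification argument applies directly to the candidate, before it is known to be the value of any policy, so the intermediate theorems can be dropped. The entire proof is in Appendices B.1–B.3.

The printed theorem starts the two added coordinates only at $(0,1)$ but draws a conclusion at all their values, and in that form it is false. Theorem 4.1 below therefore allows every initial state. Section 5, which is not needed for that theorem, gives the counterexample and determines exactly what the printed hypothesis implies.

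## 2 Problem Formulation

Fix $T,\tau>0$, $\delta\ge0$, a Borel action set $\mathcal A\subset\mathbb R^m$, and a concave utility $\varphi:\mathbb R\to\mathbb R$. The drift $\mu(t,x,a)$, volatility $\sigma(t,x,a)$, running reward $r(t,x,a)$ and terminal reward $h(x)$ are continuous. The state and the accumulated reward follow

$$
dX_s=\mu(s,X_s,a_s)\,ds+\sigma(s,X_s,a_s)\,dW_s,\qquad dY_s=e^{-\delta(s-t)}r(s,X_s,a_s)\,ds,
\tag{1}
$$

with $X_t=x$ and $Y_t=0$. Let $E=[0,T]\times\mathbb R^d\times\mathbb R\times(0,\infty)$, and let $E^\circ$ be its part with $t<T$. The augmented state started from $z=(t,x,b_0,b_1)$ is

$$
S_s=(s,X_s,B_{0,s},B_{1,s}),\qquad B_{0,s}=b_0+b_1Y_s,\qquad B_{1,s}=b_1e^{-\delta(s-t)}.
$$

Its terminal payoff is $g(z)=\varphi(b_0+b_1h(x))$, and its generator is

$$
\mathcal L^af=\partial_tf+\mu\cdot\partial_xf+\tfrac12\operatorname{tr}(\sigma\sigma^\top\partial^2_{xx}f)+b_1r\,\partial_{b_0}f-\delta b_1\,\partial_{b_1}f .
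$$

Drawing an independent action at every instant causes measurability problems (Bender and Thuan, 2024). We therefore follow the erratum to Jia and Zhou (2023): data are sampled on grids, and values are defined by the averaged dynamics of Wang et al. (2020). Remark B.1 shows that the main theorem does not depend on this sampling convention.

**Episodes.** Fix a behavior policy $\pi$, which may depend on the past. As in Jia and Zhou (2023), it has full support: every nonempty relatively open subset of $\mathcal A$ has positive probability. An *episode* from $z\in E^\circ$ is a solution of (1) in which an action is drawn from $\pi$ at each time $t_i<T$ of a grid $t=t_0<\dots<t_K=T$ and held on $[t_i,t_{i+1})$. We assume that episodes exist.

**Policies and values.** For a density $\nu$ on $\mathcal A$, write $f(\cdot,\nu)=\int f(\cdot,a)\nu(a)\,da$, $\mathcal L^\nu f=\int\mathcal L^af\,\nu(a)\,da$, and $H(\nu)=-\int\nu\log\nu\,da$. A *policy* from $(t,x)$ is a progressively measurable process of densities $\nu_s$, together with a weak solution of (1) in which $\mu$, $\sigma\sigma^\top$ and $r$ are averaged against $\nu_s$. We require

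$$
\int_t^T(|\mu|+|\sigma|^2+|r|)(s,X_s,\nu_s)\,ds<\infty\ \text{ a.s.},\qquad
\mathbb E\int_t^T|H(\nu_s)|\,ds<\infty,
$$

and $\mathbb E|g(S_T)|<\infty$ for every $(b_0,b_1)$. Let $\Pi(t,x)$ be any class of such policies, called *admissible*. It may include history-dependent ones. Set

$$
J^\nu(z)=\mathbb E\Big[g(S_T)+\tau\int_t^TB_{1,s}H(\nu_s)\,ds\Big],\qquad J^*(z)=\sup_{\nu\in\Pi(t,x)}J^\nu(z).
$$

When $J^*\in C^{1,2}(E^\circ)$, the optimal q-function is by definition $q^*(z,a)=\mathcal L^aJ^*(z)$. At $t=T$ it is understood by continuous extension.

## 3 Bypassing Policy Evaluation and Policy Improvement

We use two facts from stochastic calculus (Revuz and Yor, 1999, Chapter IV). First, a continuous local martingale of finite variation is constant. Second, by Itô's formula, for $f\in C^{1,2}(E^\circ)$ the processes

$$
f(S_s)-\int_t^s\mathcal L^{a_u}f(S_u)\,du
\qquad\text{and}\qquad
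f(S_s)-\int_t^s\mathcal L^{\nu_u}f(S_u)\,du
\tag{2}
$$

are local martingales on $[t,T)$, along an episode and along a policy respectively.

### 3.1 Identification of the q-function

The first process in (2) shows what a martingale test measures.

**Proposition 3.1.** *Let $f\in C^{1,2}(E^\circ)$ and $k\in C(E^\circ\times\mathcal A)$. Suppose that $f(S_s)-\int_t^sk(S_u,a_u)\,du$ is a local martingale on $[t,T)$ along an episode from $z$. Then $k=\mathcal Lf$ on the support of the law of $(S_s,a_s)$, for every $s\in[t,T)$. In particular, $k(z,a)=\mathcal L^af(z)$ for all $a\in\mathcal A$.*

### 3.2 The value gap

A *candidate* is a pair $\hat J\in C^{1,2}(E^\circ)\cap C(E)$, $\hat q\in C(E\times\mathcal A)$ such that

$$
\hat J=g\ \text{ at }t=T,\qquad \int_{\mathcal A}\exp\Big\{\frac{\hat q(z,a)}{\tau b_1}\Big\}\,da=1\quad\text{for all }z\in E.
\tag{3}
$$

Its Gibbs density is $\hat\pi(a\mid z)=\exp\{\hat q(z,a)/(\tau b_1)\}$. The second process in (2) compares a candidate with any policy, in terms of the relative entropy $\mathrm{KL}(\nu\,\|\,\nu')=\int\nu\log(\nu/\nu')\,da\ge0$.

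**Proposition 3.2.** *Let $(\hat J,\hat q)$ be a candidate, and let $S$ be the state of a policy $\nu$ started from $z\in E^\circ$. Suppose that, almost surely, $\hat q(S_s,a)=\mathcal L^a\hat J(S_s)$ for all $s<T$ and $a\in\mathcal A$. Suppose also that $\hat J(S_\theta)$ is uniformly integrable over stopping times $\theta\le T$. Then*

$$
\hat J(z)-J^\nu(z)=\tau\,\mathbb E\int_t^TB_{1,s}\,\mathrm{KL}\big(\nu_s\,\|\,\hat\pi(\cdot\mid S_s)\big)\,ds.
\tag{4}
$$

## 4 Risk-Sensitive Q-Learning

### 4.1 Martingale characterization

Along an episode, a candidate defines the process

$$
M_s=\hat J(S_s)-\int_t^s\hat q(S_u,a_u)\,du,\qquad s\in[t,T].
$$

We make explicit three well-posedness conditions that the original argument uses tacitly. Here $\theta$ ranges over stopping times with values in $[t,T]$.

- **(W1)** From every $z\in E^\circ$, there is an admissible policy with $\nu_s=\hat\pi(\cdot\mid S_s)$.
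- **(W2)** Along each admissible policy, the family $\hat J(S_\theta)$ is uniformly integrable.
- **(W3)** Along each episode, the family $M_\theta$ is uniformly integrable.

Appendix A locates them in the original proof and relates them to the usual growth assumptions.

**Theorem 4.1.** *Let $(\hat J,\hat q)$ be a candidate satisfying (W1)–(W3). Then $\hat J=J^*$ and $\hat q=q^*$ if and only if $M$ is a martingale along every episode from every $z\in E^\circ$. In that case $\hat\pi$ is optimal and (4) holds for every admissible policy.*

*For the "if" part, (W3) is not needed, and it suffices that $M$ be a local martingale along one episode from each $z$.*

The volatility may be controlled and degenerate, and the action set may be unbounded. In the "if" part, the smoothness of $J^*$ and the existence of an optimal policy are conclusions.

### 4.2 Markovian optimality

The original objective is the OCE of the return $Z=Y_T+e^{-\delta(T-t)}h(X_T)$ plus $\tau$ times the expected discounted entropy. Since $\mathrm{OCE}_\varphi(Z)=\sup_\eta\{\eta+\mathbb E\varphi(Z-\eta)\}$, it equals

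$$
J_0^\nu(t,x)=\sup_{\eta\in\mathbb R}\{\eta+J^\nu(t,x,-\eta,1)\}.
\tag{5}
$$

In the setting of Theorem 4.1, we thus also recover the Markovian optimality of Xie (2025, Proposition 3.1).

**Corollary 4.2.** *Suppose the equivalent conditions of Theorem 4.1 hold, and let $\eta^*$ maximize $\eta+\hat J(t,x,-\eta,1)$. Then the policy $\hat\pi(\cdot\mid s,X_s,Y_s-\eta^*,e^{-\delta(s-t)})$ maximizes $J_0^\nu(t,x)$ over $\Pi(t,x)$.*

## 5 Application to the Printed Initialization

Xie (2025) imposes the martingale condition only along episodes from points $(t,x,0,1)$. We call these *standard episodes*. They do not determine the candidate everywhere.

**Example 5.1.** Take $\mathcal A=[0,1]$, $\mu=\sigma=r=h=0$ and $\varphi(w)=w$. The largest entropy of a density on $[0,1]$ is $0$, so $J^*=b_0$. The pair

$$
\hat J=b_0+(T-t)b_0^2,\qquad \hat q=0
$$

satisfies (3) and (W1)–(W3). Along every standard episode $B_{0,s}\equiv0$, so $M\equiv0$ is a martingale. Nevertheless $\hat J\ne J^*$. The error occurs at $b_0\neq0$, where (5) needs the value function.

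Define the *reachable set* $R$ as the closure in $E^\circ$ of the union of the supports of $S_s$, over all standard episodes, on all grids, and all $s<T$. Nothing can be concluded about $\hat J$ on $E^\circ\setminus R$. Indeed, adding a smooth bump compactly supported there changes neither (3) nor $M$ along standard episodes.

On $R$, the printed equivalence is true. For this result only, we assume the following regularity, with some continuous $\ell:\mathcal A\to[1,\infty)$ and some $\kappa\ge1$.

- **(R1)** $|\mu|+|\sigma|\le\ell(a)(1+|x|)$ and $|r|\le\ell(a)(1+|x|^\kappa)$.
- **(R2)** $\mu/\ell$, $\sigma/\ell$ and $r/\ell$ are Lipschitz in $(t,x)$ on bounded sets, uniformly in $a$.
- **(R3)** Every admissible policy has $\int_t^T\!\int\ell(a)^2\nu_s(a)\,da\,ds<\infty$ almost surely.

**Theorem 5.2.** *Assume (R1)–(R3), and assume $J^*\in C^{1,2}(E^\circ)$, so that $q^*$ is defined. Let $(\hat J,\hat q)$ be a candidate satisfying (W1)–(W3). Then $\hat J=J^*$ on $R$ and $\hat q=q^*$ on $R\times\mathcal A$ if and only if $M$ is a martingale along every standard episode.*

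In the portfolio problem of Xie (2025), $r=0$ and $\delta=0$, so $R\subset\{b_0=0,\ b_1=1\}$. The values used there at other $b_0$ are therefore supplied by the chosen parametric form, and not by the martingale condition alone.

## References

Asero, M., Bandini, E., Cosso, A., and Perelli, L. (2026). Continuous-time q-learning with nonsmooth value functions: a BSDE approach. arXiv:2610.20169.

Bardi, M. and Jensen, R. (2002). A geometric characterization of viable sets for controlled degenerate diffusions. *Set-Valued Analysis*, 10.

Bäuerle, N. and Ott, J. (2011). Markov decision processes with average-value-at-risk criteria. *Mathematical Methods of Operations Research*, 74.

Bayraktar, E., Hernandez, M., Yan, Q., and Zhu, Y. (2026). Policy gradient for continuous-time mean-field control. arXiv:2605.20718.

Bender, C. and Thuan, N. T. (2024). A random measure approach to reinforcement learning in continuous time. arXiv:2409.17200.

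Buckdahn, R., Peng, S., Quincampoix, M., and Rainer, C. (1998). Existence of stochastic control under state constraints. *Comptes Rendus de l'Académie des Sciences, Série I*, 327.

Gao, X., Li, L., and Zhou, X. Y. (2024). Reinforcement learning for jump-diffusions, with financial applications. arXiv:2405.16449.

Ikeda, N. and Watanabe, S. (1989). *Stochastic Differential Equations and Diffusion Processes*. North-Holland, 2nd edition.

Jia, Y. (2024). Continuous-time risk-sensitive reinforcement learning via quadratic variation penalty. arXiv:2404.12598.

Jia, Y. and Zhou, X. Y. (2023). q-Learning in continuous time. *Journal of Machine Learning Research*, 24(161):1–61. Erratum at jmlr.org/papers/volume24/22-0755/erratum.pdf.

Krylov, N. V. (2000). On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probability Theory and Related Fields*, 117.

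Revuz, D. and Yor, M. (1999). *Continuous Martingales and Brownian Motion*. Springer, 3rd edition.

Sethi, D., Šiška, D., and Zhang, Y. (2024). Entropy annealing for policy mirror descent in continuous time and space. arXiv:2405.20250.

Wang, H., Zariphopoulou, T., and Zhou, X. Y. (2020). Reinforcement learning in continuous time and space: a stochastic control approach. *Journal of Machine Learning Research*, 21(198).

Wang, K., Liang, D., Kallus, N., and Sun, W. (2024). A reductions approach to risk-sensitive reinforcement learning with optimized certainty equivalents. Preprint.

Xie, C. (2025). Risk-sensitive Q-learning in continuous time with application to dynamic portfolio selection. arXiv:2512.02386.

Zhao, H., Tang, W., and Yao, D. D. (2023). Policy optimization for continuous reinforcement learning. arXiv:2305.18901.

## A Details on the Well-Posedness Conditions

Each of (W1)–(W3) corresponds to a step in the proof of Xie (2025).

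- That proof uses the value function of $\hat\pi$ and declares $\hat\pi$ optimal, which presupposes (W1).
- It applies Theorem A.7 of that paper, which assumes that $\hat J$ has polynomial growth. Condition (W2) takes the place of this assumption and does not exclude exponential utility.
- It treats a stochastic integral as a true martingale, which amounts to (W3). This condition cannot be weakened, because every continuous martingale on $[t,T]$ satisfies it.

In the usual setting of Jia and Zhou (2023), $\mu$ and $\sigma$ grow linearly in $x$ uniformly in $a$, while $r$ and the moments of the policies grow polynomially. Then $\sup_s|S_s|$ and the sampled actions have moments of all orders. Hence (W2) holds if $\hat J$ has polynomial growth, and (W3) holds if $\hat q$ does too.

If moreover $\mathcal A$ is compact and all policies of Section 2 are admitted, polynomial growth of $\hat J$ also implies (W1). The coefficients averaged against $\hat\pi$ are continuous. An SDE with continuous coefficients has a weak solution up to explosion (Ikeda and Watanabe, 1989, Section IV.2), and the growth bounds exclude explosion. It remains to check that the entropy is integrable. It is bounded above by $\log|\mathcal A|$. Identity (6) below, stopped on compact sets and with zero relative entropy, bounds $\mathbb E\int_t^{\theta_j}B_{1,s}H(\nu_s)\,ds$ from below uniformly in $j$. Monotone convergence gives the integrability.

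## B Proofs

### B.1 Proof of Proposition 3.1

Put $D(z,a)=\mathcal L^af(z)-k(z,a)$. Subtracting the first process in (2) from the given one shows that $\int_t^sD(S_u,a_u)\,du$ is a local martingale. It is continuous and of finite variation, so it vanishes. Its integrand is right-continuous, and differentiating from the right gives $D(S_s,a_s)=0$ almost surely.

The closed set $\{D=0\}$ therefore contains the support of $(S_s,a_s)$. At $s=t$ this support is $\{z\}\times\mathcal A$. ∎

### B.2 Proof of Proposition 3.2

Write $K_s=\mathrm{KL}(\nu_s\,\|\,\hat\pi(\cdot\mid S_s))$. Since $\hat q=\tau b_1\log\hat\pi$, for almost every $(s,\omega)$ we have

$$
-\mathcal L^{\nu_s}\hat J(S_s)=-\tau B_{1,s}\int\nu_s(a)\log\hat\pi(a\mid S_s)\,da=\tau B_{1,s}\big(H(\nu_s)+K_s\big).
$$

Let $\theta_j\uparrow T$ localize the second process in (2) for $f=\hat J$. Taking expectations gives

$$
\hat J(z)=\mathbb E\,\hat J(S_{\theta_j})+\tau\,\mathbb E\int_t^{\theta_j}B_{1,s}H(\nu_s)\,ds+\tau\,\mathbb E\int_t^{\theta_j}B_{1,s}K_s\,ds.
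\tag{6}
$$

Let $j\to\infty$. The first term tends to $\mathbb E\,g(S_T)$ by (3) and uniform integrability. The second converges by dominated convergence, and these two limits add up to $J^\nu(z)$. The third converges monotonically to the right side of (4). ∎

### B.3 Proof of Theorem 4.1

If $\hat J=J^*$ and $\hat q=q^*$, then $\hat q=\mathcal L\hat J$, so $M$ is the first local martingale in (2). By (W3) and continuity at $T$, it is a martingale on $[t,T]$.

Conversely, suppose $M$ is a local martingale along one episode from each $z\in E^\circ$. Proposition 3.1 gives $\hat q=\mathcal L\hat J$ on $E^\circ\times\mathcal A$. By (W2), identity (4) then holds for every admissible policy. Its right side is nonnegative, and it is zero for the policy in (W1). Hence $\hat J=J^*$ and $\hat\pi$ is optimal. Finally, $\hat q=\mathcal L\hat J=\mathcal LJ^*=q^*$. ∎

*Remark B.1.* Suppose that, in place of grid sampling, one postulates a progressively measurable action process such that the law of $(S_s,a_s)$ tends weakly to $\delta_z\otimes\pi(\cdot\mid z)$ as $s\downarrow t$. In B.1, the vanishing of the integral gives $\mathbb E[1\wedge|D(S_s,a_s)|]=0$ for almost every $s$. Letting $s\downarrow t$ along such times again gives $D(z,\cdot)=0$. The rest of the proof of Theorem 4.1 is unchanged.

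### B.4 Proof of Corollary 4.2

Let $\hat\nu$ be the Gibbs policy started from $(t,x,-\eta^*,1)$. For every admissible $\nu$, (5) and Theorem 4.1 give

$$
J_0^\nu(t,x)\le\sup_\eta\{\eta+\hat J(t,x,-\eta,1)\}=\eta^*+J^{\hat\nu}(t,x,-\eta^*,1)\le J_0^{\hat\nu}(t,x).\qquad∎
$$

### B.5 Proof of Theorem 5.2

We show that no admissible policy can leave $R$, and then repeat B.3. Invariance results of this kind are classical (Buckdahn et al., 1998; Bardi and Jensen, 2002). We give a direct argument that uses the squared distance, as in the first of these papers, and a mollification in the spirit of Krylov (2000).

**Every action is observed on $R$.** Take a standard episode and a time $s<T$. Keep the grid points before $s$, and make $s$ the last sampling time. This does not change the law of $S_s$. Since $\pi$ has full support, the new pair $(S_s,a_s)$ has support $\operatorname{supp}(S_s)\times\mathcal A$. Consequently,

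$$
\text{the supports of }(S_s,a_s)\text{ over standard episodes have a dense union in }R\times\mathcal A.
\tag{7}
$$

**Constant actions preserve $R$.** Extend the coefficients beyond $T$ by their values at $T$, and let $\bar R=R\cup([T,\infty)\times\mathbb R^{d+2})$. This set is closed in $\mathbb R^{d+3}$, because $b_1\ge e^{-\delta T}$ on $R$. Write $\beta=(1,\mu,b_1r,-\delta b_1)$ and $\Sigma=(0,\sigma,0,0)$ for the drift and volatility of $S$.

Let $\Phi_v^{z,a}$ be the state reached from $z$ after holding action $a$ for a time $v$. By (R1), (R2) and the standard Gronwall estimates, it is uniquely defined, has locally bounded moments of every order, and is continuous in probability in $(z,a)$. Hence

$$
\psi_v(z,a)=\mathbb E\big[1\wedge\operatorname{dist}(\Phi_v^{z,a},\bar R)\big]
$$

is continuous. The modified episode above holds $a_s$ from time $s$ on and stays in $\bar R$, so the Markov property gives $\mathbb E\,\psi_v(S_s,a_s)=0$. Thus $\psi_v$ vanishes on $\operatorname{supp}(S_s)\times\mathcal A$, and by continuity on $R\times\mathcal A$. It vanishes trivially at times $t\ge T$. Therefore $\Phi_v^{p,a}\in\bar R$ almost surely for all $p\in\bar R$, $a\in\mathcal A$ and $v\ge0$.

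**Admissible policies preserve $R$.** Let $u=\operatorname{dist}(\cdot,\bar R)^2$ and $u_\varepsilon=u*\rho_\varepsilon$, where $\rho_\varepsilon$ is a smooth probability density supported in the ball of radius $\varepsilon\le1$. Fix $z\in E^\circ$ with $|z|\le N$, an action $a$, and a vector $y$ with $|y|\le\varepsilon$. Let $p\in\bar R$ be a nearest point to $z-y$. It lies in a ball depending only on $N$ and $T$. Driving both processes by the same Brownian motion, we have

$$
u(\Phi_v^{z,a}-y)\le|\Phi_v^{z,a}-y-\Phi_v^{p,a}|^2,
$$

with equality at $v=0$. By Itô's formula, the expectation of the right side has the following right derivative at $v=0$:

$$
2(z-y-p)\cdot\big(\beta(z,a)-\beta(p,a)\big)+|\Sigma(z,a)-\Sigma(p,a)|^2\le C_N\,\ell(a)^2\big(u(z-y)+\varepsilon^2\big).
$$

The inequality uses (R1), (R2) and $|z-p|\le\sqrt{u(z-y)}+\varepsilon$. The corresponding difference quotients are bounded uniformly in $y$ and $v\le1$ by the moment bounds. We may therefore integrate $v^{-1}[\mathbb E\,u(\Phi_v^{z,a}-y)-u(z-y)]$ against $\rho_\varepsilon(y)$ and apply the reverse Fatou lemma as $v\downarrow0$. Since $u_\varepsilon$ is smooth with polynomially growing derivatives, this yields

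$$
\mathcal L^au_\varepsilon(z)\le C_N\,\ell(a)^2\big(u_\varepsilon(z)+\varepsilon^2\big).
\tag{8}
$$

Now let $S$ be the state of an admissible policy $\nu$ started in $R$, and take $N>|S_t|$. Let $\vartheta$ be its exit time from the ball of radius $N$. Put $\Lambda_s=C_N\int_t^s\!\int\ell(a)^2\nu_w(a)\,da\,dw$, which is finite by (R3). By (2) and (8), the process $e^{-\Lambda_s}(u_\varepsilon(S_s)+\varepsilon^2)$, stopped at $\vartheta$, is a nonnegative local supermartingale. Its initial value is at most $2\varepsilon^2$, so

$$
\mathbb E\big[e^{-\Lambda_{s\wedge\vartheta}}\,u_\varepsilon(S_{s\wedge\vartheta})\big]\le2\varepsilon^2,\qquad s<T.
$$

Letting $\varepsilon\to0$, Fatou's lemma gives $u(S_{s\wedge\vartheta})=0$ almost surely. Letting $N\to\infty$ and using path continuity, we conclude that almost surely $S_s\in R$ for all $s<T$.

**The equivalence.** Suppose $M$ is a martingale along every standard episode. Proposition 3.1 and (7) give $\hat q=\mathcal L\hat J$ on $R\times\mathcal A$. Admissible policies started in $R$ stay there, so (4) applies to them, and $\hat J=J^*$ on $R$ as in B.3.

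It follows that $(\hat J-J^*)(S_s)\equiv0$ along standard episodes. Proposition 3.1 with $f=\hat J-J^*$ and $k=0$, together with (7), gives $\mathcal L\hat J=\mathcal LJ^*$ on $R\times\mathcal A$. Hence $\hat q=q^*$ there.

Conversely, suppose $\hat J=J^*$ on $R$ and $\hat q=q^*$ on $R\times\mathcal A$. Along a standard episode, $M$ then coincides on $[t,T)$ with the first process in (2) for $f=J^*$. By (W3) and continuity at $T$, it is a martingale on $[t,T]$. ∎
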